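# Root-Scale Calibration: Tight, Anytime-Valid Gini Splitting for Online Class-Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming decision tree commits to a split once the observed Gini gains are separated by more than a confidence radius. Pham et al. (2026) proved that one sample moves the gain by at most $4/n$ for any number $K$ of classes, and that this constant is tight. This gives the radius $\sqrt{8\ln(2/\delta)/n}$ for one split at one sample size. We show that the radius is far from tight and determine what should replace it. (i) The *square root* of the gain is accurate to $(\sqrt{2\ln(dn/\delta)}+7)/\sqrt n$, simultaneously for all sample sizes, all $d$ features and all thresholds, whatever $K$ is. This fails if $7$ is replaced by any negative number. (ii) For one split at one sample size, the optimal leading constant is $(102+7\sqrt{21})/216\approx0.621$ in place of $8$. (iii) With $K$ balanced classes, the resulting split test needs $\widetilde O(K)$ samples, which is optimal up to a logarithm. The McDiarmid test needs $\Omega(K^2)$.

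## 1 Introduction

Streaming trees grow by irreversible decisions, each justified by a concentration bound [2]. When new classes keep arriving, that bound must not deteriorate with the class count. The main theorem of MIST [1] meets this requirement: the Gini gain has bounded differences $4/n$ for every $K$, so McDiarmid's inequality applies. Since $4/n$ is tight, the calibration may look final. Two problems remain.

**The first problem: a fixed radius for a shrinking signal.** At a leaf holding $K$ equally frequent classes, no binary split gains more than $1/K$. The MIST test waits for a gain gap above $\sqrt{32\ln(2dm/\delta)/n}$, where $m$ counts thresholds per feature. It therefore cannot fire at such a leaf before $32K^2\ln(2dm/\delta)$ samples, however well the classes are separated.

**The second problem: adaptive use.** A tree repeats its test as data arrive, at thresholds computed from the same data. A union bound over fixed candidates at a fixed time covers neither practice. Pham et al. leave a time-uniform guarantee to future work.

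**One change of scale for both.** Small gains fluctuate less than large ones, and taking the square root compensates for this. We prove that the root gain obeys a sharp Pinsker-type inequality. We then turn that inequality into a bound that holds at all times and thresholds and does not involve $K$.

**Contributions.**

- **A tight anytime radius.** Theorem 5.1 determines the uniform deviation of the root gain up to an additive $7/\sqrt n$. It assumes only independence, as [1] does. For a fixed split it allows arbitrary dependence.
- **The optimal constant for one decision.** In the setting of [1], Theorem 5.3 lowers the leading constant by a factor of about $12.9$ and shows that no further reduction is possible.
- **Linear cost in the class count.** Proposition 5.5 gives upper and lower bounds of order $K$, up to a logarithm.
- **The exact sensitivity.** Proposition 5.6 computes the bounded-difference constant for every $n$. It shows that refining $4/n$ could not have given these improvements.

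## 2 Related Work

**Concentration for Gini splitting.** Rutkowski et al. [3] applied McDiarmid's inequality with constant $8/n$. For two classes, De Rosa and Cesa-Bianchi [4] bounded the error of the conditional impurity by $\sqrt{8\ln(2/\delta)/n}+4/\sqrt n$, including bias. Pham et al. [1] obtained $4/n$ for all $K$. Normal approximations of the gain appear in [5, 6]. Theorem 5.3 starts from the same linearisation, bounds its remainder in finite samples, and finds the largest possible variance.

**Root-scale bounds.** The closest result to Theorem 5.1 is due to Xu, Cai and Tan [7, Lemma 2.5], who sharpen [8]. For i.i.d. scalar sub-Gaussian responses, they bound the error of the root impurity decrease at a node by an unspecified multiple of $\sqrt{\ln(dn/\delta)/n}$, and they also treat many nodes at once. The root scale is thus not our idea. Applied class by class, their bound loses a factor $\sqrt K$. Ours has no such factor, has the optimal constant, and covers non-identically distributed streams.

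**Other streaming split rules.** Amoukou, Mishra and Veloso [9] give anytime-valid tests for a finite candidate set under arbitrary dependence. They compare each candidate's prequential loss with that of the unsplit leaf, and bound the commitment time by $\widetilde O(\ln(1/\delta)/\Delta^2)$ for an advantage $\Delta$. We compare candidates with each other, and our sample bound carries an extra factor equal to the best gain, which can be as small as $1/K$. Köbschall et al. [10] gate splits by a Rademacher penalty on the whole tree.

**Techniques we borrow.** Gaussian mixing as a route to dimension-free bounds comes from Catoni and Giulini [11] and was made time-uniform by Chugg, Wang and Ramdas [12]. Ville's inequality over geometric epochs is standard [13], as is bracketing.

## 3 Preliminaries and Problem Setting

### 3.1 Streams

A leaf receives samples $z_t=(x_t,y_t)\in\mathbb R^d\times\{0,1,2,\dots\}$. Let $P_t$ be the law of $z_t$ given the past, and let $\bar P_n=\frac1n\sum_{t\le n}P_t$. The stream is *independent* if the $P_t$ are non-random. It is *class-incremental* if, in addition, the labels follow a fixed schedule and the law of $x_t$ depends only on $y_t$. Throughout, $\delta\in(0,1)$.

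### 3.2 The Gini Gain

A split sends each $x$ to a child $s\in\{1,2\}$. An *axis split* has first child $\{x_j\le v\}$. Under a law $P$, let $w_s$ be the mass of child $s$, let $q_s$ be its class distribution (arbitrary if $w_s=0$), and let $p=w_1q_1+w_2q_2$. With the Euclidean norm and impurity $G(p)=1-\|p\|^2$, the gain is

$$F(P)=G(p)-\sum_sw_sG(q_s)=\sum_sw_s\|q_s-p\|^2=w_1w_2\|q_1-q_2\|^2.\tag{1}$$

We write $\widehat F_n$ for the gain of the empirical law and $F_n=F(\bar P_n)$ for its target. On an i.i.d. stream, $F_n$ is the population gain. On a class-incremental stream, it is the gain of the true class-conditionals mixed in the proportions seen so far.

Let $\pi_c$ be the fraction of class $c$ sent to child 1. For a nontrivial split, $F=\sum_cp_c^2(\pi_c-w_1)^2/(w_1w_2)$ and $\sum_cp_c(\pi_c-w_1)^2\le w_1w_2$. Together with (1), this gives

$$F\le\min\{1/2,\ \max_cp_c\}.\tag{2}$$

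We write $e_y$ for the one-hot vector of label $y$, and $\mathrm{kl}$ for binary relative entropy.

## 4 The Root-Scale Framework

We keep the form of the MIST gap test and apply it to root gains. Set

$$\varepsilon_n=\frac{\sqrt{2\ln(dn/\delta)}+7}{\sqrt n}.$$

**Corollary 4.1 (Operational Root Radius).** *On an independent stream, with probability at least $1-\delta$, the following hold for all $n$ and all axis splits $u,u'$.*

*(i) If $\widehat F_n(u)^{1/2}-\widehat F_n(u')^{1/2}>2\varepsilon_n$, then $F_n(u)>F_n(u')$.*

*(ii) The condition in (i) is met whenever $F_n(u)-F_n(u')>8\varepsilon_nF_n(u)^{1/2}$.*

*Proof.* Both claims follow from Theorem 5.1(i). For (ii), the hypothesis gives $F_n(u)^{1/2}-F_n(u')^{1/2}>4\varepsilon_n$. ∎

> **Algorithm 1: RootGapTest** (may be run after every sample)
>
> 1. Form any list of candidate axis splits from the data.
> 2. Find their two largest gains $\widehat F_{(1)}\ge\widehat F_{(2)}$.
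> 3. Split on the leader if $\widehat F_{(1)}^{1/2}-\widehat F_{(2)}^{1/2}>2\varepsilon_n$.

**Remark 4.2.** The test uses the same statistics as the McDiarmid test. The candidate count $m$, which grows with $K$ in [1], no longer appears.

## 5 Theoretical Analysis

Theorem 5.1 is the main result. Theorem 5.3 treats a single decision, and Propositions 5.5 and 5.6 compare the two calibrations. Full proofs are in Appendix A.

### 5.1 Tightness of the Root Radius

**Theorem 5.1 (Tight Anytime Radius).** *Let $D_n=\sqrt n\,\big|\widehat F_n^{1/2}-F_n^{1/2}\big|$.*

*(i) On an independent stream, with probability at least $1-\delta$,*

$$D_n\le\sqrt{2\ln(dn/\delta)}+7\qquad\text{for all }n\ge1\text{ and all axis splits.}$$

*(ii) On an arbitrary stream and for a fixed split, with probability at least $1-\delta$,*

$$D_n\le\sqrt{2\ln\big(8\log_2^3(2n)/\delta\big)}+4\qquad\text{for all }n\ge1.$$

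*(iii) For every $\eta>0$ there is $\Lambda_0$ with the following property. Suppose $\delta\le1/2$, $\Lambda=\ln(dN/\delta)\ge\Lambda_0$ and $N\ge2\Lambda^3$. Then on some class-incremental stream, with probability greater than $\delta$, some $n\le N$ and some axis split have $D_n\ge\sqrt{2\Lambda}-\eta$.*

*Proof sketch.* The deterministic core is the inequality $(F(Q)^{1/2}-F(P)^{1/2})^2\le2\,\mathrm{KL}(Q\|P)$. We cannot apply it directly to the empirical law, whose relative entropy grows with $K$. A Gaussian mixture of supermartingales supplies an intermediate table of counts. That table is close to the truth in relative entropy and close to the data in Euclidean norm, with no dependence on $K$. Bracketing handles the thresholds. For (iii), each new class offers a small pure child that the sample may miss entirely. ∎

**Remark 5.2.** By (iii), the coefficient $2$ is optimal in front of each of $\ln d$, $\ln n$ and $\ln(1/\delta)$. In particular, the iterated logarithm in (ii) cannot be extended to all thresholds on class-incremental streams.

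### 5.2 The Optimal Constant for One Decision

Fix $n$ and a split, and take $p,q_s$ from $\bar P_n$. For a sample with label $y$ in child $s$, put

$$\psi=\|e_y-p\|^2-\|e_y-q_s\|^2,\qquad V=\operatorname{Var}_{\bar P_n}(\psi).$$

**Theorem 5.3 (Tight Fixed-Sample Radius).** *Let the stream be independent and let $L=\ln(4/\delta)$. With probability at least $1-\delta$,*

$$|\widehat F_n-F_n|\le\sqrt{\frac{2VL}n}+\frac{4L+22}n.\tag{3}$$

*For every number of classes,*

$$V\le\min\Big\{\frac83F_n,\ V_*\Big\},\qquad V_*=\frac{102+7\sqrt{21}}{432}=0.3103\ldots\tag{4}$$

*Neither $8/3$ nor $V_*$ can be lowered. On an i.i.d. stream, $\sqrt n(\widehat F_n-F_n)$ converges in law to $N(0,V)$.*

*Proof sketch.* The gain is the sample mean of $\psi$ plus two quadratic terms of order $1/n$. Projecting the labels onto $q_1-q_2$ reduces the variance bound to two classes, where it can be solved exactly. ∎

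**Remark 5.4.** By the normal limit, a radius $\sqrt{C\ln(2/\delta)/n}+o(n^{-1/2})$ that is valid for all streams and all $\delta$ must have $C\ge2V_*\approx0.621$. The theorem of [1] gives $C=8$.

The improvement also holds in finite samples. By (2), the McDiarmid radius is informative only when $n>32L_0$, where $L_0=\ln(2/\delta)$. In that range, the right side of (3) is at most

$$\Big(\sqrt{2V_*L/L_0}+\frac{4L+22}{\sqrt{32}\,L_0}\Big)\sqrt{L_0/n}.$$

The prefactor is below $\sqrt8$ for every $\delta\le0.05$. Moreover, (3) is centred at the true gain, whereas McDiarmid's inequality is centred at $\mathbb E\widehat F_n$.

### 5.3 Sample Cost in the Class Count

By (2), the natural scale for a gain gap among $K$ balanced classes is $1/K$.

**Proposition 5.5 (Linear Cost).** *Let $K\ge2$, $0<\gamma\le1/4$ and $\delta<1/2$. Consider i.i.d. streams with $K$ equiprobable classes and a fixed finite list of axis splits, the best of which leads the others by at least $\gamma/K$.*

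*(i) With probability at least $1-\delta$, Algorithm 1 selects the best split within $O\big(K\gamma^{-2}\ln\frac{dK}{\gamma\delta}\big)$ samples.*

*(ii) Any sequential rule that is correct with probability at least $1-\delta$ on all such streams needs at least $K\gamma^{-2}\,\mathrm{kl}(1-\delta\|\delta)/32$ samples in expectation on one of them, already for $d=2$.*

### 5.4 The Exact Sensitivity

**Proposition 5.6 (Exact Bounded Differences).** *For all $n\ge2$ and $K\ge2$, the largest change in $\widehat F_n$ caused by replacing one sample is*

$$\frac2n\max_{1\le k\le n}(2k-1)\Big(\frac1k-\frac1n\Big)=\frac4n-\frac{4\sqrt2}{n^{3/2}}+O(n^{-2}).$$

The extremal samples belong to the family that [1] used to show asymptotic tightness.

## 6 Numerical Comparison

The table evaluates the radii for one fixed split at $\delta=10^{-4}$. The entries come from the formulas. We ran no experiments.

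| Radius | $n=10^3$ | $n=10^4$ | $n=10^5$ |
|---|---|---|---|
| McDiarmid with $4/n$ [1] | 0.281 | 0.089 | 0.028 |
| Theorem 5.3, worst case | 0.145 | 0.032 | 0.009 |
| Theorem 5.3, 100 balanced classes | 0.088 | 0.014 | 0.003 |

## 7 Conclusion

A tight sensitivity constant does not give a tight radius. On the root scale, the Gini gain has a radius that is free of $K$, valid at all times and thresholds, and optimal up to an additive $7/\sqrt n$. It lowers the cost of a split from quadratic to nearly linear in the class count.

Several limitations remain. The constant $7$ is not optimised, and for large gains the anytime radius can be wider than the fixed-time radius of [1]. Our sharp constants concern individual empirical gains, so a direct analysis of gain differences may save a further constant factor. We assume exact counts, and sketch error must be added separately. The effect on predictive accuracy is untested.

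## Appendix A: Mathematical Proofs

Besides Hoeffding's lemma and McDiarmid's inequality [14], we use four standard facts.

- **Ville's inequality.** A nonnegative supermartingale started at a constant $U_0$ ever reaches $x$ with probability at most $U_0/x$.
- **Gaussian shift** (Cameron–Martin and Jensen). Let $Z$ have countably many i.i.d. centred Gaussian coordinates of variance $\omega$. If $g\in\ell_2$ and $H(Z+g)$ is integrable, then $\ln\mathbb Ee^{H(Z)}\ge\mathbb EH(Z+g)-\|g\|^2/(2\omega)$.
- **Bernstein's inequality** [14, Theorem 2.10]. If the $X_t$ are independent, $|X_t|\le b$ and $\sum\mathbb EX_t^2\le v$, then $\sum(X_t-\mathbb EX_t)\le\sqrt{2vL}+bL/3$ with probability at least $1-e^{-L}$.
- **Change of measure** [15, Lemma 1]. A sequential test between i.i.d. laws $P,P'$ with stopping time $\tau$ and both errors at most $\delta<1/2$ satisfies $\mathbb E_P[\tau]\,\mathrm{KL}(P\|P')\ge\mathrm{kl}(1-\delta\|\delta)$.

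### A.1 A Metric on Count Vectors

A *count vector* is a nonnegative summable sequence indexed by labels. Count vectors $A,B,\alpha$ will have total masses $a,b,\mu$, respectively. Define

$$\mathrm{KL}(B\|\alpha)=\sum_cB_c\ln(B_c/\alpha_c)-b+\mu.$$

For a probability vector $r$, put $\phi_r(B)=(B-br)/\sqrt b$, with $\phi_r(0)=0$, and define

$$\operatorname{dist}(A,B)=\sup_r\|\phi_r(A)-\phi_r(B)\|.$$

This function satisfies the triangle inequality.

Given a split and a time $n$, let $A_s$ be the observed class counts in child $s$. Let $\alpha_s=nw_sq_s$ be their counterparts under $\bar P_n$. A weighted mean minimises weighted squared distance, so (1) gives

$$n\widehat F_n=\min_r\sum_s\|\phi_r(A_s)\|^2,\qquad nF_n=\min_r\sum_s\|\phi_r(\alpha_s)\|^2.$$

Two minima differ by at most the largest pointwise difference. Applying this to the square roots, together with the reverse triangle inequality, yields

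$$D_n^2\le\operatorname{dist}(A_1,\alpha_1)^2+\operatorname{dist}(A_2,\alpha_2)^2.\tag{5}$$

**Lemma A.1 (Scalar inequality).** *For $z>0$ and $h,k\in[0,1]$,*

$$(k-zh)^2\le z^2-1-2\ln z+\mathrm{kl}(k\|h).$$

*Proof.* Assume $h,k\in(0,1)$. The other cases follow by continuity or have an infinite right side. The inequality $\ln x\le x-1$ gives

$$2hk\ln z\le2hk(z-1),\qquad(1-hk)\ln\frac{(1-h^2)z^2}{1-hk}\le(1-h^2)z^2-(1-hk).$$

Adding these gives an upper bound on $2\ln z$. Substituting it, the right side of the claim minus the left side is at least

$$g(h)=\mathrm{kl}(k\|h)+k(h-k)-(1-hk)\ln\frac{1-hk}{1-h^2}.$$

We have $g(k)=0$ and

$$g'(h)=\frac{h-k}{h(1-h)}-\frac{2(h-k)}{1-h^2}+k\ln\frac{1-hk}{1-h^2}=\frac{h-k}{h(1+h)}+k\ln\frac{1-hk}{1-h^2}.$$

Both terms on the right have the sign of $h-k$. Hence $g\ge0$. ∎

**Lemma A.2 (Two bounds on the metric).**

*(i) $\operatorname{dist}(B,\alpha)^2\le2\,\mathrm{KL}(B\|\alpha)$.*

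*(ii) If $a>0$, then $\operatorname{dist}(A,B)\le(\|A-B\|+|a-b|)/\sqrt a$.*

*Proof.* Write $B=bq'$ and $\alpha=\mu q$ with probability vectors $q',q$.

(i) If $b=0$, the left side is at most $2\mu$, which equals the right side. If $\mu=0<b$, the right side is infinite. Otherwise fix $r$ and a unit vector $\theta$, and let $\beta=\langle\theta,r\rangle$. Then

$$\langle\theta,\phi_r(B)-\phi_r(\alpha)\rangle=\sqrt b\,\langle q',\theta-\beta\rangle-\sqrt\mu\,\langle q,\theta-\beta\rangle.$$

This is affine in $\beta\in[\inf\theta,\sup\theta]$, so its absolute value is largest at an endpoint. Since $\sup\theta-\inf\theta\le\sqrt2$, at an endpoint we have $\theta-\beta=\pm\sqrt2f$ for some $f$ with values in $[0,1]$.

Put $k=\langle q',f\rangle$ and $h=\langle q,f\rangle$. Lemma A.1 with $z=\sqrt{\mu/b}$, followed by the data-processing inequality, gives

$$(\sqrt b\,k-\sqrt\mu\,h)^2\le\mu-b+b\ln(b/\mu)+b\,\mathrm{KL}(q'\|q)=\mathrm{KL}(B\|\alpha).$$

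Multiply by $2$ and take the supremum over $\theta$ and $r$.

(ii) We have

$$\sqrt a\,\big(\phi_r(A)-\phi_r(B)\big)=(A-B)-(\sqrt a-\sqrt b)(\sqrt b\,q'+\sqrt a\,r).$$

Since $\|q'\|,\|r\|\le1$, the last term has norm at most $|a-b|$. ∎

### A.2 Mixture Supermartingales

For a function $\zeta\ge0$ on samples, let

$$W_n(\zeta)=\prod_{t\le n}\zeta(z_t)\,e^{1-P_t\zeta},$$

where $P_t\zeta$ is the mean of $\zeta$ under $P_t$. This is a nonnegative supermartingale with $W_0=1$, because $xe^{1-x}\le1$.

For a nonnegative sequence $\xi$ indexed by labels, put

$$\mathcal E(\xi;A,\alpha)=e^{\mu-\langle\alpha,\xi\rangle}\prod_c\xi_c^{A_c},\qquad0^0=1.$$

If $\zeta(x,y)=\xi^s_y$ on child $s$, then $W_n(\zeta)=\prod_s\mathcal E(\xi^s;A_s,\alpha_s)$. A *mixture* $M(A,\alpha)$ is the average of $\mathcal E(\xi;A,\alpha)$ over a fixed law of $\xi$. By Tonelli's theorem, for a fixed split and any two mixtures $M,M'$,

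$$M(A_1,\alpha_1)\,M'(A_2,\alpha_2)\ \text{ is a nonnegative supermartingale started at }1.\tag{6}$$

Let $M_\omega$ be the mixture with $\xi_c=\exp(Z_c+Z_*-\omega)$, where $Z_*,Z_0,Z_1,\dots$ are i.i.d. centred Gaussians of variance $\omega$. Note that $\mathbb E\xi_c=1$.

**Lemma A.3 (The mixture controls the metric).** *If $A$ has finite support and $a>0$, then*

$$\ln M_\omega(A,\alpha)\ge\frac{\operatorname{dist}(A,\alpha)^2}{2+4/(\omega a)}-\omega a.$$

*Proof.* Shift $(Z_c)_c$ by $g\in\ell_2$ and $Z_*$ by $t\in\mathbb R$. The Gaussian shift inequality gives $\ln M_\omega+\omega a\ge\Psi(g,t)$, where

$$\Psi(g,t)=\langle A,g+t\rangle+\mu-\langle\alpha,e^{g+t}\rangle-\frac{\|g\|^2+t^2}{2\omega}.$$

The function $\Psi$ is continuous and concave on $\ell_2\times\mathbb R$ and tends to $-\infty$ at infinity. It therefore has a maximiser. At the maximiser, set $B=\alpha e^{g+t}$, which is summable because $g$ is bounded.

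The first-order conditions read $g=\omega(A-B)$ and $t=\omega(a-b)$. Substituting them and applying Lemma A.2 gives

$$\Psi=\mathrm{KL}(B\|\alpha)+\frac\omega2\big(\|A-B\|^2+(a-b)^2\big)\ge\frac{\operatorname{dist}(B,\alpha)^2}2+\frac{\operatorname{dist}(A,B)^2}{4/(\omega a)}.$$

Conclude with $x^2/2+y^2/c\ge(x+y)^2/(2+c)$ and the triangle inequality. ∎

### A.3 Proof of Theorem 5.1 (Tight Anytime Radius)

**Step 1: One epoch.** Epoch $J\ge1$ consists of the times $2^{J-1}\le n<2^J$. Fix a level $\ell>0$ for this epoch and put $\rho=\sqrt{\ell/2}$.

For $k\ge1$, let $M^{(k)}=M_\omega$ with $\omega=\rho2^{1-k}$. Let $M^{(0)}$ be the mixture concentrated on $\xi\equiv0$. Let $k_s$ be the least integer $k\ge0$ with $a_s<2^k$. We claim that

$$\ln M^{(k_s)}(A_s,\alpha_s)\ge\frac{\operatorname{dist}(A_s,\alpha_s)^2}{2+4/\rho}-2\rho.$$

If $a_s>0$, then $\omega a_s\in[\rho,2\rho)$ and Lemma A.3 applies. If $a_s=0$, the left side is $\mu_s\ge\operatorname{dist}(0,\alpha_s)^2/2$.

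Now use (5) and $\ell=2\rho^2$. Whenever $\prod_sM^{(k_s)}(A_s,\alpha_s)<e^\ell$, we obtain

$$D_n^2\le(2+4/\rho)(\ell+4\rho)=(\sqrt{2\ell}+4)^2.\tag{7}$$

Within epoch $J$, both $k_s$ are at most $J$. The larger is at least $J-1$, since one child holds at least $n/2$ samples. So at most $(J+1)^2-(J-1)^2=4J$ pairs $(k_1,k_2)$ can occur.

**Step 2: A fixed split.** Use the level $\ell_J=\ln(8J^3/\delta)$. Apply Ville's inequality to (6) for each epoch and each possible pair. The total failure probability is at most $\sum_J4Je^{-\ell_J}=\delta\sum_J1/(2J^2)<\delta$. Since $J\le\log_2(2n)$, inequality (7) proves (ii).

**Step 3: All thresholds.** Fix a feature $j$, an epoch $J$ and a pair $(k_1,k_2)$. Draw $\xi^1,\xi^2$ independently from the two mixing laws. Let $\zeta_v(x,y)$ equal $\xi^1_y$ if $x_j\le v$, and $\xi^2_y$ otherwise. Define a measure on $\mathbb R$ by

$$\nu(I)=\sum_{1\le t<2^J}P_t\big(|\xi^1_y-\xi^2_y|\,\mathbf 1\{x_j\in I\}\big).$$

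The stream is independent, so $\nu$ depends on $(\xi^1,\xi^2)$ but not on the data. Also $\mathbb E_\xi\nu(\mathbb R)\le2(2^J-1)$.

Put $v_i=\inf\{v:\nu((-\infty,v])\ge i\}$, with $v_0=-\infty$ and $\inf\emptyset=+\infty$. The intervals $[v_i,v_{i+1})$ for $0\le i\le\lfloor\nu(\mathbb R)\rfloor$ cover $\mathbb R$, and $\nu((v_i,v_{i+1}))\le1$. Define the bracket

$$\bar\zeta_i(x,y)=\begin{cases}\xi^1_y&\text{if }x_j\le v_i,\\ \max(\xi^1_y,\xi^2_y)&\text{if }v_i<x_j<v_{i+1},\\ \xi^2_y&\text{otherwise.}\end{cases}$$

For $v\in[v_i,v_{i+1})$ and $n<2^J$, we have $\zeta_v\le\bar\zeta_i$ and $\sum_{t\le n}P_t(\bar\zeta_i-\zeta_v)\le1$. Hence $W_n(\zeta_v)\le e\,W_n(\bar\zeta_i)$. Averaging over $\xi$ gives, for every threshold $v$ at once,

$$\prod_sM^{(k_s)}(A_s,\alpha_s)=\mathbb E_\xi W_n(\zeta_v)\le U_n:=e\,\mathbb E_\xi\sum_{i=0}^{\lfloor\nu(\mathbb R)\rfloor}W_n(\bar\zeta_i).$$

The process $U_n$ is a nonnegative supermartingale with $U_0\le e(1+\mathbb E_\xi\nu(\mathbb R))\le e2^{J+1}$.

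Use the level $\ell_J=\ln(8eJ^32^{J+1}d/\delta)$. Ville's inequality, summed over features, epochs and pairs, gives failure probability at most $\sum_Jd\cdot4J\cdot e2^{J+1}e^{-\ell_J}<\delta$. Outside the failure event, (7) holds for all times and all axis splits.

It remains to simplify $\ell_J$. We have $2^{J+1}\le4n$, $2\ln(32e)<9$ and $\ln J\le\sqrt{J-1}\le\sqrt{2\ln n}$. Therefore

$$2\ell_J\le2\ln(dn/\delta)+6\ln J+9\le\big(\sqrt{2\ln(dn/\delta)}+3\big)^2.$$

Together with (7), this proves (i).

**Step 4: Tightness.** Put $\lambda=\lfloor\Lambda-3\ln\Lambda-4\rfloor$ and $T=\lfloor N/(2\Lambda^3)\rfloor\ge N/(4\Lambda^3)$. For large $\Lambda_0$ we have $\lambda\ge2$.

The stream opens with $\lambda^3T$ samples of class $0$, located at the origin. Classes $i=1,\dots,T$ then arrive in turn, with $\lambda^2$ samples each. In class $i$, each coordinate independently equals $-i$ with probability $1/\lambda$, and $0$ otherwise. This uses at most $N$ samples. Any later samples belong to class $0$.

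Consider the split $\{x_j\le-i\}$ at the time $n$ when class $i$ ends. Here $\alpha_1=\lambda e_i$, and $1-p_i\ge p_0\ge\lambda/(\lambda+1)$. By (1),

$$nF_n\ge\lambda\|e_i-p\|^2\ge2\lambda\Big(\frac\lambda{\lambda+1}\Big)^2.$$

The first child is empty with probability $(1-1/\lambda)^{\lambda^2}\ge e^{-\lambda-1}$, and then $\widehat F_n=0$. These $dT$ events, one for each pair $(i,j)$, are independent. Moreover $dTe^{-\lambda-1}\ge e^3\delta/4\ge2\delta$.

So at least one of them occurs with probability at least $1-e^{-2\delta}>\delta$. On that event $D_n\ge\sqrt{2\lambda}\,\lambda/(\lambda+1)$, which is $\sqrt{2\Lambda}-o(1)$ as $\Lambda\to\infty$. This proves (iii). ∎

### A.4 Proof of Theorem 5.3 (Tight Fixed-Sample Radius)

Let $\hat p$ and $\hat q_s$ be the empirical class distributions. Put $R_s=a_s\|\hat q_s-q_s\|^2$ and $R=R_1+R_2$.

**Lemma A.4 (Remainder).** $\mathbb Ee^{R/3}\le37^2$.

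*Proof.* Fix a child and drop its index from $A,a,\mu,q$. We bound $e^{R_s/3}$ by a nonnegative combination of mixtures of total weight at most $37$. The lemma then follows from (6). The mixing laws may depend on $\mu$ and $q$, which are non-random here.

The constant $1$ is the mixture with $\xi\equiv1$. This covers $\mu=0$, where $R_s=0$ almost surely. Now assume $\mu>0$, and note that $R_s\le2a$.

- If $a\le\mu/3$, the choice $\xi\equiv1/3$ has $\ln\mathcal E=2\mu/3-a\ln3\ge(2-\ln3)a\ge R_s/3$.
- If $a\ge5\mu$, the choice $\xi\equiv5$ has $\ln\mathcal E=a\ln5-4\mu\ge(\ln5-4/5)a\ge R_s/3$.

In the remaining range, let $M$ be the mixture with $\xi=e^Z/\langle q,e^Z\rangle$, where the $Z_c$ are i.i.d. centred Gaussians of variance $\omega=3/\mu$. Then $\ln\mathcal E=\langle A,Z\rangle-a\ln\langle q,e^Z\rangle$. For $g\in\ell_2$, Jensen's inequality and Hoeffding's lemma give

$$\mathbb E\ln\langle q,e^{Z+g}\rangle\le\frac\omega2+\ln\langle q,e^g\rangle\le\frac\omega2+\langle q,g\rangle+\frac{\|g\|^2}4.$$

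Put $\rho=a\omega/2\in[1/2,15/2]$. The Gaussian shift inequality yields

$$\ln M\ge\sup_g\Big\{\langle A-aq,g\rangle-\frac{a+2/\omega}4\|g\|^2\Big\}-\rho=\frac{R_s}{1+1/\rho}-\rho.$$

Thus $R_s\le3\max(\ln M,0)+17/2$, and so $e^{R_s/3}\le e^{17/6}(M+1)$. Adding the bounds for the three ranges gives total weight $2+2e^{17/6}<37$. ∎

**Step 1: Concentration.** The quantity $n\widehat F_n$ is the total sum of squares of the vectors $e_{y_t}$, minus the sums of squares within the children. Recentring these sums at $p$ and $q_s$ gives

$$n(\widehat F_n-F_n)=\sum_{t\le n}\big(\psi(z_t)-F_n\big)+R-n\|\hat p-p\|^2.\tag{8}$$

We bound the three terms in turn.

- The summands are bounded by $5/2$ in absolute value. Their means add to $0$ and their second moments add to $nV$. By Bernstein's inequality, the sum is at most $\sqrt{2nVL}+5L/6$ in absolute value, except with probability $2e^{-L}$.
- By Lemma A.4 and Markov's inequality, $R\le3L+6\ln37\le3L+22$, except with probability $e^{-L}$.
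- The variable $\sqrt n\|\hat p-p\|$ has mean at most $1$ and bounded differences $\sqrt{2/n}$. Hence $n\|\hat p-p\|^2\le(1+\sqrt L)^2\le2+2L$, except with probability $e^{-L}$.

The last two terms of (8) have opposite signs, so (3) follows. They also have bounded expectations. The normal limit therefore follows from (8) and the central limit theorem.

**Step 2: Reduction to a scalar label.** Assume $0<w_1\le w_2$ and $q_1\ne q_2$. The ordering costs no generality, and in the degenerate cases $V=0$.

Write $q_1-q_2=\sqrt2\,h\theta$ with $h>0$ and $\|\theta\|=1$. Put $Y=(\theta_y-\inf\theta)/\sqrt2\in[0,1]$, and let $\tau_s$ be the mean of $Y$ in child $s$. Then $\tau_1-\tau_2=h$.

Set $\beta=w_2h$ and $\eta=w_1h\le\beta$. From $\psi=2\langle e_y-q_s,q_s-p\rangle+\|q_s-p\|^2$ we get

$$\psi=4\beta(Y-\tau_1)+2\beta^2\ \text{ on child 1},\qquad\psi=-4\eta(Y-\tau_2)+2\eta^2\ \text{ on child 2}.$$

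Put $z=4\beta\eta=2F_n$ and $\tau=w_2\tau_1+w_1\tau_2=\tau_2+\beta$. The law of total variance and $\operatorname{Var}(Y\mid s)\le\tau_s(1-\tau_s)$ give

$$\begin{aligned}V&\le z\big[4w_2\tau_1(1-\tau_1)+4w_1\tau_2(1-\tau_2)+(\beta-\eta)^2\big]\\&=z\big[4\tau(1-\tau)+(\beta-\eta)^2-z\big].\end{aligned}\tag{9}$$

**Step 3: Case decomposition.**

*Case A ($\beta\le1/2$).* Here $\eta\ge z/2$, so $0\le\beta-\eta\le(1-z)/2$. By (9),

$$V\le z(1-z)+\frac{z(1-z)^2}4\le\min\Big\{\frac{5z}4,\ \frac14+\frac1{27}\Big\}.$$

This implies (4).

*Case B ($\beta>1/2$).* Since $\tau\ge\beta$, we have $\tau(1-\tau)\le\beta(1-\beta)$. Put $\kappa=\eta/\beta\in(0,1]$ and $C=3+6\kappa-\kappa^2\ge3$. The last bracket in (9) is at most $4\beta-C\beta^2\le4/3$. This gives $V\le8F_n/3$. It also gives

$$V\le4\kappa\beta^3(4-C\beta)\le108\,\kappa/C^3,$$

where the second inequality is an equality at $\beta=3/C$.

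The derivative of $\kappa/C^3$ has the sign of $3-12\kappa+5\kappa^2$. The maximum on $(0,1]$ is therefore at $\kappa=(6-\sqrt{21})/5$. There $C=\frac{18}5(1+\kappa)$ and $w_1=\kappa/(1+\kappa)=(9-\sqrt{21})/20$. The maximum equals $\frac{125}{54}w_1w_2^2=V_*$.

**Step 4: Tightness.** Take $q_2=e_0$ and $q_1=(1-h)e_0+he_1$. Then $Y\in\{0,1\}$ and $\tau=\beta$, and (9) is an equality. The choice $h=5/6$, $w_1=(9-\sqrt{21})/20$ has $\beta=3/C$, so $V=V_*$. The choice $h=2/3$ with $w_1\to0$ gives $V/F_n\to8/3$. ∎

### A.5 Proof of Proposition 5.5 (Linear Cost)

(i) By (2), every gain is at most $1/K$. On the event of Corollary 4.1, the test never selects a wrong split. It fires no later than the first $n$ with $8\varepsilon_n/\sqrt K<\gamma/K$, that is, with

$$n>64K\gamma^{-2}\big(\sqrt{2\ln(dn/\delta)}+7\big)^2.$$

The first such $n$ has the stated order.

(ii) Take two binary features that vanish outside class $1$. Within class $1$ they are independent, with means $\frac12+\gamma$ and $\frac12-\gamma$. Call this law $P$, and let $P'$ be the law with the two features exchanged.

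By (1), splitting on a feature of mean $\pi$ gains $(1-1/K)\,\pi/(K-\pi)$. The derivative in $\pi$ is $(K-1)/(K-\pi)^2\ge1/(2K)$. So the better feature leads by at least $\gamma/K$, and a correct rule distinguishes $P$ from $P'$. Finally,

$$\mathrm{KL}(P\|P')=\frac{4\gamma}K\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{32\gamma^2}K,$$

and the change-of-measure inequality gives the claim. ∎

### A.6 Proof of Proposition 5.6 (Exact Bounded Differences)

Adding $e_y$ to $k$ vectors with mean $q$ raises their sum of squares about the mean by $\frac k{k+1}\|e_y-q\|^2$. Let the $n-1$ unchanged samples have child sizes $k_r$ and class distributions $q_r$, for $r=1,2$.

Compare completing the sample with label $y$ in child $s$ against completing it with label $y'$ in child $s'$. Put $b_r=\|e_y-q_r\|^2$ and $b'_r=\|e_{y'}-q_r\|^2$, all of which lie in $[0,2]$. Since $b_r-b_r'$ is linear in $q_r$, the difference in $n\widehat F_n$ is

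$$\Delta=\sum_r\frac{k_r}n(b_r-b'_r)-\frac{k_s}{k_s+1}b_s+\frac{k_{s'}}{k_{s'}+1}b'_{s'}.$$

By symmetry, it suffices to bound $\Delta$ from above.

*Case A ($s=s'$).* Let $r$ be the other child and let $k=k_s+1$. Then

$$\Delta=\Big(\frac1k-\frac1n\Big)\big[(k-1)(b'_s-b_s)+k(b_r-b'_r)\big]\le2(2k-1)\Big(\frac1k-\frac1n\Big).$$

Equality holds when $y\ne y'$, $q_s=e_{y'}$ and $q_r=e_y$.

*Case B ($s\ne s'$).* The coefficients of $b_s$ and $b'_s$ are nonpositive. Those of $b_{s'}$ and $b'_{s'}$ are nonnegative and add to $k_{s'}/(k_{s'}+1)\le1-1/n$. Hence $\Delta\le2(1-1/n)$, which is the Case A value at $k=1$.

Finally, $2(2k-1)(1/k-1/n)=4+2/n-4k/n-2/k$. Maximising over integers $k$ near $\sqrt{n/2}$ gives the stated expansion. ∎
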